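# Sharp Performance Guarantee for Rank Minimization over Random Linear Equations via $L_{*-F}$ and Truncated Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for surrogates of the rank assume that the system $\mathcal A(X)=b$ was generated by a matrix of very low rank. Such vectors $b$ form a null set. This paper treats arbitrary $b$. Let $\mathcal A$ consist of $l$ Gaussian measurements of an $m\times n$ matrix, where $m\le n$ and $m-r$ is at least a fixed fraction of $n$. A solution of rank at most $r$ can exist for almost every $b$ only if $l\le r(m+n-r)$. We prove that $l\le r(m+n-r)-C\sqrt{rn\log n}$ is sufficient: with high probability, the restriction of $\mathcal A$ to the real matrices of rank at most $r$ is open and surjective. Consequently, for all $b$ simultaneously, the truncated nuclear norm and the truncated $L_{*-F}$ metric have no spurious local minimizers, and their regularized models are exact for every penalty parameter. In the low rank regime, for almost all data and most values of $l$, every local minimizer of the truncated nuclear norm has exactly the minimum rank. A linearly convergent iteration finds such a solution. For $m=n$ and $l\le cn$, every local minimizer of the untruncated $L_{*-F}$ model has rank at most one, whereas the nuclear norm returns rank at least of order $n^{2/5}$ when $l$ is proportional to $n$.

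## I. Introduction

Let $m\le n$, let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ be linear and let $b\in\mathbb R^l$. The affine rank minimization problem is
$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{1}$$
It is NP-hard in general, and its standard convex relaxation [2] is
$$\min_X\ \|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{2}$$
Nonconvex surrogates $F$ are meant to follow the rank more closely. They are used in three models, with $\epsilon\ge0$ and $\lambda>0$:
$$\min_X\ F(X)\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{3}$$
$$\min_X\ F(X)\quad\text{s.t.}\quad\|\mathcal A(X)-b\|_2\le\epsilon,\tag{4}$$
$$\min_X\ F(X)+\frac1{2\lambda}\|\mathcal A(X)-b\|_2^2.\tag{5}$$
Li and Zhang [1] studied these models for $L_{*-F}(X)=\|X\|_*-\|X\|_F$. Besides recovery, they examined when (3) solves (1) and when (5) solves (3). We take up these two questions for $L_{*-F}$ and for the following class.

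**Definition 1.** A *tail surrogate of level $r$* is a function $F(X)=\phi(\sigma_{r+1}(X),\dots,\sigma_m(X))$, where $\phi\ge0$ is nondecreasing in each argument, $\phi(0)=0$, and $\phi(tx)<\phi(x)$ whenever $0<t<1$ and $\phi(x)>0$.

The choice $\phi(x)=\|x\|_1$ gives the truncated nuclear norm [4], which vanishes exactly on matrices of rank at most $r$. The choice $\phi(x)=\|x\|_1-\|x\|_2$ gives the truncated $L_{*-F}$ metric [3], which vanishes exactly on matrices of rank at most $r+1$. Its level $0$ case is $L_{*-F}$.

**Definition 2.** The map $\mathcal A$ is *Gaussian* if $\mathcal A(X)_i=\langle A_i,X\rangle$ and all entries of $A_1,\dots,A_l$ are independent standard normal variables.

The matrices of rank at most $r$ form a variety of dimension
$$D(r)=r(m+n-r).$$
If $D(r)<l$, its image under $\mathcal A$ is a null set. For almost every $b$, the optimal value of (1) is therefore at least
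$$r_*=\min\{r:D(r)\ge l\}.\tag{6}$$
We show that local minimization of a surrogate essentially attains this bound.

### A. Relation to Existing Work

For vectors, local minimizers of $\ell_1-\ell_2$ are supported on linearly independent columns [5], so they are sparsest solutions for generic data. Li and Zhang carried the idea of local sparsity over to matrices. Their link between (1) and (3) needs a singular value inequality at every other locally sparse feasible matrix [1, Theorem 7]. Their link between (3) and (5) concerns the limit $\lambda\to0$ and needs a kernel without rank-one matrices [1, Theorem 14].

Results based on the restricted isometry property (RIP) include the recovery theorems of [1]–[3], the solution rank bound of McRae [6], and the landscape theory of McRae and Zhang [7]. They concern data near the image of a matrix whose rank is well below $r_*$.

Less is known for arbitrary data. The Barvinok–Pataki bound [8], [9] gives a minimizer of (2) of rank at most $\sqrt{2l}$, and landscape guarantees for factorized semidefinite programs hold at comparable ranks [10]. Fixing a generic left factor and solving a linear system gives rank $\lceil l/n\rceil$. This is about $2r_*$ for square matrices when $n\ll l\ll n^2$. The general bound of Blekherman and Teitler [11] on maximum ranks also loses a factor of two.

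The closest work in method is that of Montanari and Subag [12], who solve $N-O(\sqrt{N\log N})$ random homogeneous polynomial equations on the sphere in $\mathbb R^N$. We borrow their idea of descending along the Hessian within the kernel of the Jacobian, where a large deviation estimate is strong enough for a union bound. In our setting the domain is singular and unbounded, the right-hand side is arbitrary, and the Hessian carries arbitrarily ill-conditioned weights. Index conditions for openness are classical in control theory [13, Chapter 20], and openness has been used before to study local minimizers [14].

Our contributions, all for Gaussian maps, are as follows.

- We prove that $\mathcal A$ is open and surjective on matrices of rank at most $r$, up to a lower order distance from the limit $l=D(r)$. The proof is constructive and allows $r$ to be proportional to $n$ (Theorem 7).
- In the same range, no tail surrogate of level $r$ has a spurious local minimizer in (3), (4) or (5), for any $b$ (Theorems 8 and 14). This determines the optimal value of (1) for almost all data, exactly in most low rank cases and up to $O(\sqrt{\log n})$ in general (Corollary 9).
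- For $m=n$ and $l\le cn$, every local minimizer of $L_{*-F}$ itself solves (1) (Theorem 12). The nuclear norm misses the minimum rank by a polynomial factor (Proposition 13).

### B. Notation

Singular values are listed in decreasing order. We write $\|\cdot\|$ for the operator norm, $\mathcal A^*(y)=\sum_iy_iA_i$ for the adjoint, and $\mathcal P_T$ for the orthogonal projection onto a subspace $T$. The map $\mathcal A$ is Gaussian throughout. We use three standard facts [15], [16].

**(G1)** A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more, in a prescribed direction, with probability at most $e^{-t^2/2}$.

**(G2)** For a standard Gaussian array of size $n_1\times n_2$ or $n_1\times n_2\times n_3$, the maximum of the associated multilinear form over unit vectors has mean at most $\sum_i\sqrt{n_i}$.

**(G3)** Let $G$ be a standard Gaussian matrix with $N$ rows, let $\mathcal S$ be a closed set of unit vectors, and let $w=\mathbb E\max_{x\in\mathcal S}\langle g,x\rangle$ be its Gaussian width. Then $\min_{x\in\mathcal S}\|Gx\|_2\ge\sqrt{N-1}-w-t$ with probability at least $1-e^{-t^2/2}$.

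## II. Main Results on Constrained Minimization

### A. Exact Solvability Theory

Fix $\kappa\in(0,1)$. In this subsection $n$ is sufficiently large in terms of $\kappa$, and
$$r\ge1,\qquad m-r\ge\kappa n,\qquad 1\le l\le D(r)-C\sqrt{rn\log n},\tag{7}$$
where $C$ is a large constant depending only on $\kappa$. We start with two estimates for Gaussian matrices.

**Lemma 3.** Let $\Gamma$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$. For $1\le k\le n_1$ and $s>0$,
$$\mathbb P\big(\sigma_{n_1-k+1}(\Gamma)\le s\big)\le n_1^k\,(s\sqrt{n_1})^{k(n_2-n_1+k)}.$$

*Proof.* On this event, $\|\Gamma^\top x\|_2\le s\|x\|_2$ on some $k$-dimensional subspace. Take an $n_1\times k$ basis matrix of the subspace, and a set $I$ of $k$ rows whose minor has largest absolute value. Multiply the basis by the inverse of this submatrix. By Cramer's rule, the new basis has entries in $[-1,1]$, and it equals the identity on $I$.

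Hence each row of $\Gamma$ indexed by $I$ lies within $s\sqrt{n_1}$ of the span of the rows outside $I$. Fix $I$ and condition on the latter rows. Their span has codimension at least $n_2-n_1+k$, so $k(n_2-n_1+k)$ independent standard normal variables must all have modulus at most $s\sqrt{n_1}$. Each does so with probability at most $s\sqrt{n_1}$. There are at most $n_1^k$ choices of $I$. ∎

The next estimate does not depend on the condition number of $M$. Put $c_0=2^{-15}$.

**Lemma 4.** Let $d\ge64$ be even, let $M$ be a positive semidefinite $d\times d$ matrix with $\mu:=\sigma_{d/2}(M)>0$, and let $G$ be a $d\times d$ standard Gaussian matrix. With probability at least $1-e^{-c_0^2d^2/2}$, there is a subspace of dimension greater than $c_0d$ on which
$$x^\top GMx\ge\mu\|x\|_2^2.$$

*Proof.* By orthogonal invariance, assume $M=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with decreasing entries. Let $\Lambda$ be diagonal, with entries $\mu/\mu_i$ for $i\le d/2$ and $1$ for $i>d/2$. Put $\Lambda'=M\Lambda/\mu$. Both matrices have diagonal entries in $[0,1]$. Let $S$ be the symmetric part of $\Lambda G\Lambda'$. For $x=\Lambda z$ we have
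$$x^\top GMx=\mu\,z^\top Sz,\qquad\|x\|_2\le\|z\|_2.$$
It suffices to show that $S$ has more than $c_0d$ eigenvalues above $\sqrt d/8\ge1$.

If $i>d/2\ge j$, then $(\Lambda G\Lambda')_{ij}=G_{ij}$, so $\mathbb ES_{ij}^2\ge1/4$. Thus $\mathbb E\operatorname{Tr}S^2\ge d^2/8$. The Schatten $4$-norm of $S$ is at most that of $G$, so
$$\mathbb E\operatorname{Tr}S^4\le\mathbb E\operatorname{Tr}(GG^\top)^2=d^2(2d+1)\le3d^3.$$
Let $\chi$ be a uniformly chosen eigenvalue of $S/\sqrt d$. Its law is symmetric, $\mathbb E\chi^2\ge1/8$ and $\mathbb E\chi^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(\chi\ge1/4)\ge1/1536$.

Set $\psi(t)=\min\{1,(t-1/8)_+\}$ and $\Psi=\operatorname{Tr}\psi(S/\sqrt d)$. Then $\mathbb E\Psi\ge d/12288\ge2c_0d$. By the Hoffman–Wielandt inequality, $\Psi$ is a $1$-Lipschitz function of $G$. Hence (G1) gives $\Psi>c_0d$ with the stated probability. Finally, $\Psi$ is at most the number of eigenvalues of $S$ above $\sqrt d/8$. ∎

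We now describe the local geometry. Let $\Theta$ be the set of tuples $\theta=(U,V,W,y)$ in which $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns $u_j$ and $v_j$, the vector $y\in\mathbb R^l$ has unit norm, and
$$W=\operatorname{diag}(w_1,\dots,w_r),\qquad0\le w_1\le\dots\le w_r=1.$$
For $\theta\in\Theta$ define
$$P=UU^\top,\quad Q=VV^\top,\quad Y=\mathcal A^*(y),\quad Y_\perp=(I-P)Y(I-Q),$$
$$T=\{H:(I-P)H(I-Q)=0\},\qquad q(H)=\langle Y_\perp,\,HVWU^\top H\rangle.$$
The space $T$ has dimension $D(r)$. If $Y_\perp=\sum_{i\le m-r}s_i\xi_i\zeta_i^\top$ is an SVD with $U^\top\xi_i=0$ and $V^\top\zeta_i=0$, then
$$q(H)=\sum_{i,j}s_iw_j\,\langle H,\xi_iv_j^\top\rangle\,\langle H,u_j\zeta_i^\top\rangle.\tag{8}$$
The matrices $\xi_iv_j^\top$ and $u_j\zeta_i^\top$ form an orthonormal family in $T$.

We use the thresholds
$$K=1+10/\kappa^2,\qquad\gamma=n^{-K}/4,\qquad\omega=\gamma^2n^{-14},\qquad\eta=\omega n^{-5},$$
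and the integers
$$\nu=\Big\lceil\frac{\kappa^2n}4\Big\rceil,\qquad k=\Big\lceil\sqrt{\frac{rn}{\log n}}\,\Big\rceil,\qquad d=2\big\lceil C_1\sqrt{rn\log n}\,\big\rceil,\qquad p=\Big\lfloor\frac d\nu\Big\rfloor.$$
The constant $C_1\ge c_0^{-2}$ is chosen in Lemma 6 and depends only on $\kappa$. If $C\ge4C_1(1+8/\kappa^2)$ and $n$ is large, then
$$D(r)-2np\ge l+d,\qquad k\le c_0d,\qquad2k\le\nu\le m-r.\tag{9}$$
The first inequality implies $p<r$ and $l,d\le n^2$.

**Lemma 5.** Fix $\theta\in\Theta$. Outside an event of probability at most $4n^{-C_1rn}$, the following hold.

(a) Fewer than $k$ of the $l$ singular values of $\mathcal A\mathcal P_T$ are at most $n^{-2}$.

(b) If $\|\mathcal A\|\le3n$ and $s_\nu\ge\gamma$, there is a subspace $E\subseteq T$ with $\dim E\ge k$ such that $\mathcal A(E)\subseteq\mathbb Ry$ and $q(H)\ge\omega\|H\|_F^2$ for all $H\in E$.

*Proof.* Define
$$T_0=\{H\in T:\ (I-P)Hv_j=0,\ \ u_j^\top H(I-Q)=0\ \text{ for all }j>r-p\}.$$
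By (9), $\dim T_0\ge l+d$. By Lemma 3, except with probability $n^{-k(d-2)}\le n^{-C_1rn}$,
$$\text{fewer than }k\text{ of the }l\text{ singular values of }\mathcal A\mathcal P_{T_0}\text{ are at most }n^{-2}.\tag{10}$$
(This is automatic if $l<k$.) Since $T_0\subseteq T$, (10) implies (a). For (b) we distinguish two cases.

*Case 1: $w_{r-p}\ge\gamma n^{-8}$.* The map $(I-yy^\top)\mathcal A$ is independent of $Y$. Therefore
$$\mathcal K=\{H\in T:\mathcal A(H)\in\mathbb Ry\}$$
is a uniformly distributed subspace of $T$, independent of $Y$, of dimension $D(r)-l+1\ge d$. The existence of $E$ depends only on $Y$ and $\mathcal K$. We may thus condition on a matrix $Y$ with $s_\nu\ge\gamma$, and generate $\mathcal K$ as the span of independent standard Gaussian elements $H_1,H_2,\dots$ of $T$.

For $x\in\mathbb R^d$ put $H(x)=\sum_{a\le d}x_aH_a$. By (8),
$$q(H(x))=x^\top\Big(\sum_{i,j}s_iw_j\,g_{ij}h_{ij}^\top\Big)x,$$
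where all $g_{ij},h_{ij}\in\mathbb R^d$ are independent standard Gaussian vectors. Given the $h_{ij}$, the matrix in parentheses has the law of $GM$, where
$$M=\Big(\sum_{i,j}s_i^2w_j^2\,h_{ij}h_{ij}^\top\Big)^{1/2}.$$
There are $(p+1)\nu>d$ pairs with $i\le\nu$ and $j\ge r-p$, and each satisfies $s_iw_j\ge\gamma^2n^{-8}$. Apply Lemma 3 to the square matrix formed by $d$ of the corresponding vectors $h_{ij}$. It gives $\sigma_{d/2}(M)\ge\gamma^2n^{-10}$, except with probability $n^{1-d^2/4}$.

By (G1) and (G2), $\|H(x)\|_F\le n^2\|x\|_2$ for all $x$, except with probability $e^{-n^4/8}\le e^{-d^2/8}$. Lemma 4 now provides a subspace of dimension at least $k$ on which
$$q(H(x))\ge\gamma^2n^{-10}\|x\|_2^2\ge\omega\|H(x)\|_F^2.$$
The map $x\mapsto H(x)$ is injective there, and we take its image as $E$. Each of the three exceptional probabilities in this case is at most $n^{-C_1rn}$.

*Case 2: $w_{r-p}<\gamma n^{-8}$.* Here $p\ge1$. Assume (10) and the hypotheses of (b). Consider the $2k$-dimensional space of matrices
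$$Z=\sum_{i\le2k}x_i(\xi_iv_r^\top+u_r\zeta_i^\top).$$
These are orthogonal to $T_0$ and satisfy $q(Z)\ge\gamma\|Z\|_F^2/2$. On a subspace of dimension at least $k$, the vector $\mathcal A(Z)$ is orthogonal to the left singular vectors belonging to the small singular values in (10). For such $Z$, the pseudoinverse of $\mathcal A\mathcal P_{T_0}$ gives $Z_0\in T_0$, depending linearly on $Z$, with
$$\mathcal A(Z+Z_0)=0,\qquad\|Z_0\|_F\le3n^3\|Z\|_F.$$
In (8), $Z$ contributes only to $j=r$, and $Z_0$ only to $j\le r-p$. Since $s_1\le3n$,
$$q(Z+Z_0)=q(Z)+q(Z_0)\ge\frac\gamma2\|Z\|_F^2-3\gamma n^{-7}\|Z_0\|_F^2\ge\frac\gamma4\|Z\|_F^2\ge\omega\|Z+Z_0\|_F^2.$$
The matrices $Z+Z_0$ form the required space $E$. ∎

The subspace in (b) has larger dimension than the number of degenerate directions in (a). This allows us to pass to all $\theta$, including those at which $\mathcal A$ is not surjective on $T$.

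**Lemma 6.** With probability at least $1-e^{-n}$, we have $\|\mathcal A\|\le3n$, and every $\theta\in\Theta$ satisfies at least one of the following:

(a) $\|PY\|_F\ge\eta$ or $\|YQ\|_F\ge\eta$;

(b) some $H\in T\cap\ker\mathcal A$ with $\|H\|_F=1$ satisfies $\langle Y,\,HVWU^\top H(I-Q)\rangle\ge\eta$.

*Proof.* By (G1) and (G2), $\|\mathcal A\|\le3n$ except with probability $e^{-n^2/2}$. We next show that
$$\sigma_\nu(\mathcal A^*(y))\ge2\gamma\quad\text{for all unit vectors }y.\tag{11}$$
Since $l\le mn-(m-r)(n-r)\le mn-\kappa^2n^2$, we have
$$(m-\nu+1)(n-\nu+1)\ge l+\kappa^2n^2/2.$$
For fixed $y$, Lemma 3 bounds the probability of $\sigma_\nu(\mathcal A^*(y))\le4\gamma$ by $n^{\,n-(K-1)l-5n^2}$. The unit sphere has a $2\gamma/(3n)$-net with at most $n^{(K+2)l}$ points. So, on the event $\|\mathcal A\|\le3n$, (11) fails with probability at most $n^{\,n+3l-5n^2}\le n^{-n^2}$.

The set $\Theta$ lies in a Euclidean ball of radius $n$ and dimension at most $5rn$. It contains an $\eta$-net of size at most $(3n/\eta)^{5rn}\le n^{K'rn}$, where $K'$ depends only on $\kappa$. Choose $C_1\ge K'+1$. Then Lemma 5 holds at all net points, except with probability $4n^{-rn}$. The exceptional probabilities sum to at most $e^{-n}$. The rest of the proof is deterministic, and the constants in $O(\cdot)$ are absolute.

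Suppose that (a) fails at $\theta$, so that $\|\mathcal P_TY\|_F\le2\eta$. Let $\theta'$ be a net point within distance $\eta$, and mark its associated objects by primes. Then $\|\mathcal P_T-\mathcal P_{T'}\|\le4\eta$ and $\|Y-Y'\|_F\le3n\eta$. It follows that
$$\|\mathcal P_{T'}Y'\|_F=O(n\eta),\qquad\|Y'_\perp-Y\|_F=O(n\eta),\qquad|q(H)-q'(H)|=O(n\eta)\|H\|_F^2.$$
By (11), $\sigma_\nu(Y'_\perp)\ge\gamma$. Hence Lemma 5(b) supplies a space $E'\subseteq T'$.

Put $J=\mathcal A\mathcal P_T$. By Lemma 5(a) at $\theta'$ and Weyl's inequality, fewer than $k$ singular values of $J$ are below $n^{-2}/2$. Choose a unit matrix $H'\in E'$ such that $JH'$ is orthogonal to the corresponding left singular vectors. Since $\mathcal A(H')=\langle Y',H'\rangle y'$, we have $\|JH'\|_2=O(n\eta)$. Thus there is $\Delta\in T$ with $J\Delta=JH'$ and $\|\Delta\|_F=O(n^3\eta)$.

The matrix $\mathcal P_TH'-\Delta$ lies in $T\cap\ker\mathcal A$. Let $H$ be its normalization, so that $\|H-H'\|_F=O(n^3\eta)$. The quadratic form $q$ has norm at most $3n$. Therefore
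$$\langle Y,HVWU^\top H(I-Q)\rangle\ge q(H)-\|PY\|_F\ge\omega-O(n^4\eta)\ge\eta.\qquad∎$$

We can now prove the central result.

**Theorem 7.** For every $\kappa\in(0,1)$ there are constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and (7) holds, then with probability at least $1-e^{-n}$, for every $b\in\mathbb R^l$ and every $X_0$ of rank at most $r$ there is a real matrix $X$ such that
$$\operatorname{rank}(X)\le r,\qquad\mathcal A(X)=b,\qquad\|X-X_0\|_F\le n^C\Big(\sqrt{\|X_0\|_F\,\rho_0}+\rho_0\Big),\tag{12}$$
where $\rho_0=\|b-\mathcal A(X_0)\|_2$. In particular, the restriction of $\mathcal A$ to the matrices of rank at most $r$ is open and surjective.

Moreover, $X$ is the limit of an explicit sequence of matrices $X_i$ of rank at most $r$ with $\|b-\mathcal A(X_i)\|_2\le(1-n^{-C})^i\rho_0$.

*Proof.* Work on the event of Lemma 6. Suppose that $X_i$ has rank at most $r$ and residual $\rho_i=\|b-\mathcal A(X_i)\|_2>0$. (If $\rho_i=0$, the sequence stays constant.) Write $X_i=U\Sigma V^\top$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, allowing zero entries. Set
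$$y=\frac{b-\mathcal A(X_i)}{\rho_i},\qquad w_j=\frac{\sigma_r}{\sigma_j},\qquad\tau_i=\frac{\eta\rho_i}{9n^2},$$
with the convention $0/0=1$. This defines a point $\theta\in\Theta$.

In case (a) of Lemma 6, let $N$ be the normalization of whichever of $PY$ and $YQ$ has larger Frobenius norm. Put $X_{i+1}=X_i+\tau_iN$. Its column space lies in the range of $U$, or its row space lies in the range of $V$. So its rank is at most $r$.

In case (b), put $N=HVWU^\top H(I-Q)$ and
$$X_{i+1}=X_i+\sqrt{\tau_i\sigma_r}\,H+\tau_iN.$$
If $\sigma_r>0$, write $t=\sqrt{\tau_i\sigma_r}$. Since $H=HQ+PH(I-Q)$,
$$X_{i+1}=(U\Sigma+tHV)\,\Sigma^{-1}\big(\Sigma V^\top+tU^\top H(I-Q)\big),$$
which has rank at most $r$. If $\sigma_r=0$, then $\operatorname{rank}(N)\le\operatorname{rank}(W)=r-\operatorname{rank}(X_i)$, and the same conclusion holds.

In both cases,
$$\|N\|_F\le1,\qquad\langle Y,N\rangle\ge\eta,\qquad\mathcal A(X_{i+1})=\mathcal A(X_i)+\tau_i\mathcal A(N).$$
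With $\beta=\eta^2/(9n^2)$, this gives
$$\rho_{i+1}^2\le\rho_i^2-2\tau_i\rho_i\eta+9n^2\tau_i^2=(1-\beta)\rho_i^2.$$
Since $\tau_i\le\rho_i$, the sum $L=\sum_i\sqrt{\tau_i}$ is at most $4\sqrt{\rho_0}/\beta$. Also
$$\|X_{i+1}-X_i\|_F\le\sqrt{\tau_i}\,\big(\|X_i\|_F^{1/2}+\sqrt{\tau_i}\big),$$
which implies $\|X_{i+1}\|_F^{1/2}\le\|X_i\|_F^{1/2}+\sqrt{\tau_i}$. Hence
$$\sum_i\|X_{i+1}-X_i\|_F\le L\big(\|X_0\|_F^{1/2}+L\big).$$
The sequence converges to a feasible matrix of rank at most $r$. As $1/\beta$ is bounded by a power of $n$ depending only on $\kappa$, enlarging $C$ gives all the claims. ∎

One step of the iteration needs an SVD, a basis of $T\cap\ker\mathcal A$, and a leading eigenvector of the quadratic form in Lemma 6(b). Starting from $X_0=0$ in exact arithmetic, relative residual $\delta$ is reached within $\lceil n^C\log(1/\delta)\rceil$ such steps.

### B. Links Between Problem (1) and Problem (3)

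Openness lets the leading $r$ components of a matrix absorb part of its tail without changing the measurements.

**Theorem 8.** On the event of Theorem 7, the following holds for every tail surrogate $F$ of level $r$, every $b$ and every $\epsilon\ge0$. Problems (3) and (4) attain the optimal value $0$, and each of their local minimizers is global.

In particular, every local minimizer has rank at most $r$ for the truncated nuclear norm, and rank at most $r+1$ for the truncated $L_{*-F}$ metric.

*Proof.* Theorem 7 gives a feasible matrix with $F=0$. Now let $X$ be feasible with $F(X)>0$. Write $X=X_0+R$, where $X_0$ consists of the first $r$ terms of an SVD of $X$. For $0<t<1$, apply (12) with right-hand side $\mathcal A(X_0+tR)$. We obtain $Z_t$ of rank at most $r$ with
$$\mathcal A(Z_t)=\mathcal A(X_0+tR),\qquad Z_t\to X_0\ \text{ as }t\to0.$$
The matrix $X(t)=Z_t+(1-t)R$ has the same measurements as $X$ and tends to $X$. By Weyl's inequality,
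$$\sigma_{r+j}(X(t))\le(1-t)\sigma_j(R)=(1-t)\sigma_{r+j}(X)\qquad(1\le j\le m-r).$$
Thus $F(X(t))<F(X)$, and $X$ is not a local minimizer. ∎

**Corollary 9.** Let $r_*$ be given by (6), suppose $m-r_*\ge2\kappa n$, and let $n$ be large. Let $r$ be the smallest integer satisfying (7). Then
$$r_*\le r\le r_*+\Big\lceil\frac C{2\kappa}\sqrt{\frac{r_*\log n}{n}}\,\Big\rceil.\tag{13}$$
With probability at least $1-e^{-n}$, the optimal value of (1) is at most $r$ for every $b$ and at least $r_*$ for almost every $b$.

If $l\le D(r_*)-C\sqrt{r_*n\log n}$, then $r=r_*$. In that case, for almost every $b$, the local minimizers of (3) for the truncated nuclear norm of level $r_*$ are exactly the solutions of (1).

*Proof.* Let $j$ be the ceiling in (13). For large $n$ we have $j\le\kappa n$ and $C\sqrt{n\log n}\le\kappa n$. Hence
$$D(r_*+j)-l\ge j(m+n-2r_*-j)\ge3\kappa nj\ge C(\sqrt{r_*}+j)\sqrt{n\log n}.$$
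So $r_*+j$ satisfies (7). The other statements follow from Theorems 7 and 8 and the dimension count preceding (6). ∎

At least $4\kappa n$ values of $l$ share a given $r_*$. If $r_*=o(n/\log n)$, then $r=r_*$ for all but a vanishing fraction of them, and $r=r_*+1$ for the rest. For ranks proportional to $n$, the excess is $O(\sqrt{\log n})$.

The threshold $D(r)$ is sharp for the statement about local minimizers as well.

**Proposition 10.** If $r<m$ and $D(r)<l\le mn$, then almost surely, for almost every $b$, the truncated nuclear norm of level $r$ has a global minimizer in (3) of rank greater than $r$.

*Proof.* Almost surely, $\mathcal A$ is surjective and its kernel misses any fixed smooth manifold of nonzero matrices of dimension less than $l$ [17]. Apply this to the unit matrices of each rank $j\le r$. By compactness, there is $a>0$ with $\|\mathcal A(Z)\|_2\ge a\|Z\|_F$ whenever $\operatorname{rank}(Z)\le r$.

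For a feasible $X=X_0+R$, decomposed as above, we get $a\|X_0\|_F\le\|b\|_2+\|\mathcal A\|\|R\|_*$. The feasible sublevel sets are therefore compact, and a minimizer exists. For almost every $b$, no feasible matrix has rank at most $r$. ∎

### C. The Untruncated $L_{*-F}$ Model

Let $m=n$. Theorem 7 with $r=1$ shows that the *global* minimizers of $L_{*-F}$ have rank at most one whenever $l\le2n-1-C\sqrt{n\log n}$. Local minimizers need another argument, because $L_{*-F}$ also depends on $\sigma_1$. We call $(u,v)$ a *singular pair* of $Y$ if $u,v$ are unit vectors with $Yv=\alpha u$ and $Y^\top u=\alpha v$ for some $\alpha\ge0$.

**Lemma 11.** There is an absolute constant $c>0$ such that, for $m=n$ large and $l\le cn$, the following holds with probability at least $1-e^{-cn}$. For every $y\ne0$ there is a linear hyperplane $\mathcal Y$ not containing $y$ such that
$$\|\mathcal A^*(z)^\top u\|_2\ge\tfrac12\sqrt n,\qquad|u^\top\mathcal A^*(z)\tilde v|\le\tfrac18\sqrt n\tag{14}$$
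for all unit $z\in\mathcal Y$ and all singular pairs $(u,v)$ and $(\tilde u,\tilde v)$ of $\mathcal A^*(y)$.

*Proof.* Put $\delta=10^{-4}$ and take $c\le\delta$. By (G1) and (G2), except with probability $e^{-n}$,
$$\|\mathcal A^*(z)\|\le4\sqrt n\,\|z\|_2\quad\text{for all }z.\tag{15}$$

Fix a unit vector $y_0$, and put
$$B=\frac1{\sqrt n}\begin{pmatrix}0&\mathcal A^*(y_0)\\\mathcal A^*(y_0)^\top&0\end{pmatrix}.$$
For integers $0\le i\le4/\delta$, let $E_i$ be the spectral subspace of $B$ for the interval $[(i-1)\delta,(i+2)\delta]$. Let $E_i^L$ and $E_i^R$ be its projections onto the two coordinate blocks.

By the Marchenko–Pastur theorem, the mean spectral distribution of $B$ tends to the semicircle law, whose density is at most $1/\pi$. Majorize the indicator of the interval by a $1/\delta$-Lipschitz function $\psi$ of integral $4\delta$. Then $\operatorname{Tr}\psi(B)$ has mean at most $(8\delta/\pi+o(1))n$ and is $2/\delta$-Lipschitz in $\mathcal A^*(y_0)$. By (G1), every $E_i$ has dimension at most $3\delta n$, except with probability $e^{-n}$.

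The matrices $\mathcal A^*(z)$ with $z\perp y_0$ are jointly independent of $B$. Apply (G1)–(G3) with $t=\sqrt{\delta n}$, using (G3) on the set of tensors $z\otimes u$. For all $i,j$ and all unit vectors $z\perp y_0$, $u\in E_i^L$, $\tilde v\in E_j^R$, we get
$$\|\mathcal A^*(z)^\top u\|_2\ge\sqrt{n-1}-5\sqrt{\delta n},\qquad|u^\top\mathcal A^*(z)\tilde v|\le7\sqrt{\delta n},\tag{16}$$
except with probability $O(e^{-\delta n/2})$. If $c$ is small, a union bound makes (16) valid at every point $y_0$ of a $\delta^2$-net of the sphere of size at most $(3/\delta^2)^l$.

Given a unit vector $y$, choose a net point $y_0$ within $\delta^2$ and let $\mathcal Y=y_0^\perp$. Let $(u,v)$ be a singular pair of $\mathcal A^*(y)$ with value $\alpha$, and choose $i$ with $\alpha/\sqrt n\in[i\delta,(i+1)\delta]$. By (15), the matrix $B-(\alpha/\sqrt n)I$ maps $(u,v)$ to a vector of norm at most $6\delta^2$. So $(u,v)$ lies within $6\delta$ of $E_i$. Combining (15) and (16), the two quantities in (14) are respectively at least
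$$(1-6\delta)\big(\sqrt{n-1}-5\sqrt{\delta n}\big)-24\delta\sqrt n$$
and at most $(7\sqrt\delta+48\delta)\sqrt n$. This proves (14). ∎

**Theorem 12.** Let $m=n$ be large and $l\le cn$. With probability at least $1-e^{-cn}$, for every $b$ and $\epsilon$, every local minimizer of (3) or (4) with $F=L_{*-F}$ has rank at most one. For $b\ne0$, the local minimizers of (3) are exactly the solutions of (1).

*Proof.* Work on the event of Lemma 11. Suppose that $X$ locally minimizes $L_{*-F}$ on $X+\ker\mathcal A$ and has rank at least two. Let $X=U\Sigma V^\top=\sum_j\sigma_ju_jv_j^\top$ be its compact SVD.

The convex function $Z\mapsto\|Z\|_*-\langle X,Z\rangle/\|X\|_F$ majorizes $L_{*-F}$ and agrees with it at $X$. Hence $X$ minimizes this function on $X+\ker\mathcal A$, and there is $y$ with
$$\mathcal A^*(y)\in\partial\|X\|_*-X/\|X\|_F.$$
Each $(u_j,v_j)$ is therefore a singular pair of $\mathcal A^*(y)$, with value $1-\sigma_j/\|X\|_F>0$. In particular, $y\ne0$.

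Put $S=u_1v_2^\top+u_2v_1^\top$, and let $\Pi_j$ project onto the orthogonal complement of $\{v_1,v_2,v_j\}$. We claim that
$$\langle\mathcal A^*(z),S\rangle^2\le\frac1{\|X\|_*}\sum_j\sigma_j\|\Pi_j\mathcal A^*(z)^\top u_j\|_2^2\qquad\text{for all }z\in\mathbb R^l.\tag{17}$$
Neither side changes when a multiple of $y$ is added to $z$. So it suffices to consider unit $z\in\mathcal Y$. By (14), the left side is then at most $n/16$ and the right side is at least $n/4-3n/64$. This proves (17).

By (17) and the Riesz representation theorem, there are vectors $f_j$ in the range of $\Pi_j$ such that
$$H:=S+\sum_ju_jf_j^\top\in\ker\mathcal A,\qquad\sum_j\frac{\|f_j\|_2^2}{\sigma_j}\le\frac1{\|X\|_*}.$$
The choice of $\Pi_j$ gives $\langle H,X\rangle=0$ and $\|H\|_F^2\ge\|S\|_F^2=2$. Hence
$$\|X+tH\|_F\ge\|X\|_F+\frac{t^2}{\|X\|_F}-O(t^4).$$

Let $\Phi$ have columns $f_j$, and put $\Sigma_t=\Sigma+tU^\top SV$, which is positive definite for small $t$. Then $X+tH=U(\Sigma_tV^\top+t\Phi^\top)$. We use the inequality
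$$2\|Z\|_*\le\operatorname{Tr}\Sigma_t+\operatorname{Tr}(Z^\top\Sigma_t^{-1}Z)$$
with $Z=\Sigma_tV^\top+t\Phi^\top$. Since $\operatorname{Tr}\Sigma_t=\|X\|_*$ and $f_j\perp v_j$, it yields
$$\|X+tH\|_*\le\|X\|_*+\frac{t^2}2\operatorname{Tr}(\Phi\Sigma_t^{-1}\Phi^\top)\le\|X\|_*+\frac{t^2}{2\|X\|_*}+O(|t|^3).$$
As $\|X\|_*\ge\|X\|_F$, the value of $L_{*-F}$ strictly decreases for small $t\neq0$. This is a contradiction.

Finally, since $l\le n$, almost surely every $b$ has a solution supported on the first row. For $b\ne0$, the solutions of (1) are thus the feasible rank-one matrices, and $L_{*-F}$ vanishes on them. ∎

### D. Comparison with Problem (2)

The convex model behaves very differently on the same equations. The exponent $2/5$ below agrees with the one found by Hastings [19] for the number of components in the ground state of a vector spin glass.

**Proposition 13.** There is an absolute constant $c'>0$ with the following property. Let $m=n$, $n^{9/10}\le l\le c'n^2$, and let $b\ne0$ be deterministic. With probability tending to one as $n\to\infty$, every solution of (2) has rank at least $c'l^{3/5}n^{-1/5}$.

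*Proof.* By scaling and rotation invariance, we may take $b$ standard Gaussian and independent of $\mathcal A$. Put $\delta=(l/n^2)^{2/5}$ and $k=\lceil l/(n\delta)\rceil$. Then
$$\delta\sqrt l\to\infty,\qquad n^{1/3}\le k\le n/2,\qquad(k/n)^{2/3}=O(\delta).$$
All estimates below hold with probability tending to one.

We first construct a feasible matrix. Rotate the equations so that $b=\|b\|_2e_1$. Eigenvalue rigidity [18, Theorem 2.10] states that, for each fixed $a>0$,
$$|\sigma_k(A_1)^2/n-x_k|\le n^{a-2/3}k^{-1/3},$$
where the Marchenko–Pastur law on $[0,4]$ gives mass $k/n$ to $[x_k,4]$. Since $4-x_k=O((k/n)^{2/3})$, we have $\sigma_k(A_1)^2\ge4n(1-O(\delta))$.

Let $V$ contain the first $k$ right singular vectors of $A_1$. Let $B$ be the projection of $A_1V$ onto the orthogonal complement of $A_2V,\dots,A_lV$ in $\mathbb R^{n\times k}$. Given $A_1$, these matrices span a uniformly distributed subspace of relative dimension at most $\delta$. Hence
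$$\|B\|_F^2\ge(1-2\delta)\|A_1V\|_F^2\ge4nk(1-O(\delta)).$$
The matrix $\|b\|_2BV^\top/\|B\|_F^2$ is feasible. Every solution $X$ of (2) therefore satisfies
$$\|X\|_*\le\frac{\|b\|_2\sqrt k}{\|B\|_F}\le(1+O(\delta))\frac{\sqrt l}{2\sqrt n}.\tag{18}$$

For a lower bound, put $\varrho=(1-\delta)\sqrt l/(2\sqrt n)$. By (G2), the set
$$\{(Z,s):\|Z\|_F^2+s^2=1,\ \|Z\|_*\le\varrho\}$$
has Gaussian width at most $(1-\delta)\sqrt l+1$. By (G3), it misses the kernel of $(Z,s)\mapsto\mathcal A(Z)-sb$. Thus every feasible $X$ satisfies $\|X\|_*>\varrho\sqrt{1+\|X\|_F^2}$.

Together with (18), this gives $\|X\|_F^2=O(\delta)$ for every solution of (2). Its rank is at least $\|X\|_*^2/\|X\|_F^2$, which is at least a constant times $l/(n\delta)=l^{3/5}n^{-1/5}$. ∎

For $l=\lfloor cn\rfloor$, problem (2) thus returns rank at least of order $n^{2/5}$, while every local minimizer of $L_{*-F}$ has rank one. For $n\le l\le c'n^2$, it exceeds the minimum rank by a factor at least of order $(n^2/l)^{2/5}$.

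## III. Main Results on Unconstrained Minimization

In the ranges considered above, the regularized model is exact without passing to the limit $\lambda\to0$.

**Theorem 14.** Assume one of the following:

(a) $F$ is a tail surrogate of level $r$, and the event of Theorem 7 holds;

(b) $F=L_{*-F}$, and the events of Theorem 12 and of Theorem 7 with $r=1$ hold.

Then, for every $b$ and every $\lambda>0$, the local minimizers of (5) are exactly the global minimizers of (3). They are the matrices with $F(X)=0$ and $\mathcal A(X)=b$.

*Proof.* Such matrices exist by Theorem 7, and they give both objectives the value $0$. Conversely, let $X$ be a local minimizer of (5). The quadratic term is constant on $X+\ker\mathcal A$, so $X$ locally minimizes $F$ on that set. By Theorem 8 or Theorem 12, $F(X)=0$.

Write $X=X_0+R$ as in the proof of Theorem 8. In case (b) we take $r=1$, so that $R=0$. By (12), there are matrices $Z_t\to X_0$ of rank at most $r$ with
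$$\mathcal A(Z_t)=\mathcal A(X_0)+t\,(b-\mathcal A(X)).$$
We have $F(Z_t+R)=0$, by Weyl's inequality in case (a) and because $\operatorname{rank}(Z_t)\le1$ in case (b). The residual of $Z_t+R$ is $1-t$ times that of $X$. Since $Z_t+R\to X$ as $t\to0$, local minimality forces $\mathcal A(X)=b$. ∎

The same perturbation shows that, on the event of Theorem 7, every local minimizer of $\|\mathcal A(X)-b\|_2^2$ over matrices of rank at most $r$ has zero residual.

## IV. Conclusion

For Gaussian linear equations, the count of degrees of freedom governs rank minimization over the reals. When $D(r)$ exceeds $l$ by $C\sqrt{rn\log n}$, every right-hand side has a solution of rank at most $r$, and the truncated surrogates have no spurious local minimizers. When $D(r)<l$, such solutions almost never exist. The untruncated $L_{*-F}$ model solves the rank problem at every local minimizer for $l\le cn$, a range in which the nuclear norm can be polynomially far from optimal.

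These results complement RIP theory: for special vectors $b$ the minimum rank is below $r_*$, and a surrogate of level $r_*$ need not find it. The constants and the exponent in the iteration count are large and have not been optimized. We have not determined the smallest possible margin in (7), the local minimizers of $L_{*-F}$ for $cn<l<2n$, or the corresponding theory for structured measurements.
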